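\documentclass[final,1p,number,sort&compress]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}

\title{Scaling either factor of the SR decomposition to within
  $\sqrt{n}$ of its optimal condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The factors of a real SR decomposition with a nonsingular triangular
  factor of order $2n$ can be scaled by $2 \times 2$ triangular blocks
  of determinant one.  For each factor we construct a one-parameter
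  family of such scalings whose best member minimizes the spectral
  condition number up to the factor $\sqrt{n}$.  An explicit value of
  the parameter gives $1.15\sqrt{n}$.  This removes the unbounded,
  matrix-dependent factor from the bounds of Fa\ss bender,
  Rozlo\v{z}n\'{\i}k and Singer.  The construction uses the diagonal
  blocks of a Gram matrix and of its inverse, and extreme singular
  values along the family.  No rule restricted to these data can
  guarantee a factor below $\sqrt{n-1}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

Eigenvalue algorithms that preserve Hamiltonian or symplectic
structure often use the SR decomposition in place of the QR
factorization.  After a perfect shuffle of the columns, an SR
decomposition of $G \in \mathbb{R}^{2m,2n}$, $m \geq n$, reads
\begin{equation}
  G = SR, \qquad S^T J S = \Jh,
  \label{1.1}
\end{equation}
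where $S \in \mathbb{R}^{2m,2n}$, the matrix
$R \in \mathbb{R}^{2n,2n}$ is upper triangular, and
\begin{displaymath}
  J = \begin{pmatrix} 0 & I_m \\ -I_m & 0 \end{pmatrix}, \qquad
  \Jh = \diag(J_1, \ldots, J_1) \in \mathbb{R}^{2n,2n}, \qquad
  J_1 = \begin{pmatrix} 0 & 1 \\ -1 & 0 \end{pmatrix}.
\end{displaymath}
We call $S$ permuted symplectic, and we assume throughout that $R$ is
nonsingular.

The factors are not determined by $G$.  Let $\cD$ be the set of matrices
\begin{equation}
  D = \diag(D_1, \ldots, D_n), \qquad
  D_j = \begin{pmatrix} c_j & f_j \\ 0 & c_j^{-1} \end{pmatrix}
  \in \mathbb{R}^{2,2}.
  \label{1.2}
\end{equation}
Then $G = (SD^{-1})(DR)$ is of the form \eqref{1.1} for every
$D \in \cD$.  Both factors can be badly conditioned, and this freedom
may be used to improve one of them; see \cite{FR} for choices that
optimize individual blocks.  We ask for simple constructions of
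$D_r, D_c \in \cD$ such that
\begin{equation}
  \kappa_2(D_r R) \leq \alpha_R \min_{D \in \cD} \kappa_2(DR), \qquad
  \kappa_2(S D_c^{-1}) \leq \alpha_C \min_{D \in \cD} \kappa_2(SD^{-1})
  \label{1.3}
\end{equation}
with small $\alpha_R$ and $\alpha_C$.

Without the restriction on the determinants the answer is classical.
By a theorem of van der Sluis \cite{vdS}, normalizing the $n$ columns
of a matrix of full column rank gives a condition number within
$\sqrt{n}$ of the best one attainable by diagonal column scaling.
Demmel \cite{Demmel83,Demmel23} extended this to $n$ block columns,
each of which is orthonormalized.  These scalings are in general not
available in \eqref{1.3}, because a block of determinant one preserves
the area spanned by the two vectors on which it acts.

The closest earlier work is that of Fa\ss bender, Rozlo\v{z}n\'{\i}k
and Singer \cite{FRS}, who posed \eqref{1.3}.  Let
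$L_j^T \in \mathbb{R}^{2,2n}$ be the $j$th block row of $R$, and put
\begin{equation}
  \beta_j = \sqrt[4]{\det(L_j^T L_j)}, \qquad
  \beta = \max_j \beta_j, \qquad \gamma = \min_j \beta_j.
  \label{1.4}
\end{equation}
They construct $\widetilde{D}_r \in \cD$ such that every row of
$\widetilde{D}_r R$ has norm $\beta$, and they prove
\cite[Theorem~3.8]{FRS} that it satisfies \eqref{1.3} with
\begin{equation}
  \alpha_R = \sqrt{2n}\,
  \frac{\beta \sqrt{\beta^2 + \sqrt{\beta^4 - \gamma^4}}}{\gamma^2}
  \geq \sqrt{2n}\, \frac{\beta^2}{\gamma^2}.
  \label{1.5}
\end{equation}
Their Theorem~4.5 is the analogue for $S$.  The constant \eqref{1.5}
is unbounded for each fixed $n \geq 2$, and Example~\ref{ex:small}
shows that a loss of order $\beta^2/\gamma^2$ does occur.

More recently, Do\u{g}an, Erg\"ur and Tsigaridas \cite{DET} showed
that minimizing a condition number over a symmetric Lie group of
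scalings is a geodesically convex problem, which opens it to iterative
methods.  Their algorithms minimize the Frobenius condition number
$\kappa_F$.  In our setting the inequalities
$\kappa_2 \leq \kappa_F \leq 2n \kappa_2$ give $\alpha_R = 2n$ for such
a minimizer.

We show that the constant of the unrestricted block problem can be
recovered.  From the block rows of $R$ and the block columns of
$R^{-1}$ we form, by closed formulas, scalings $D_r(t) \in \cD$ that
depend on one parameter.  Our main result, Theorem~\ref{tm:main}, gives
\begin{displaymath}
  \alpha_R = \sqrt{n} \ \text{ for the best $t$}, \qquad
  \alpha_R = \frac{\sqrt{21 n}}{4} < 1.15 \sqrt{n}
  \ \text{ for an explicit $t = t_0$}.
\end{displaymath}
Both constants are smaller than \eqref{1.5} for every $R$.  The same
constants are obtained for $S$, with a different scaling.  No rule
that uses only the data of this construction can guarantee less than
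$\sqrt{n-1}$.  We also treat rules that, like the one in \cite{FRS},
use only the matrices $L_j^T L_j$.  For them we obtain
$\alpha_R = (\sum_j \beta_j^2)^{1/2}/\gamma \leq \sqrt{n}\,\beta/\gamma$,
and we show that this is optimal up to a factor $2$.

Section~\ref{sec:2} collects the matrix inequalities that we need.
The factors $R$ and $S$ are scaled in Sections~\ref{sec:3}
and~\ref{sec:4}.  Section~\ref{sec:5} draws consequences for related
factorizations, and Section~\ref{sec:6} contains an example and the
lower bounds.

\section{Preliminary lemmata}
\label{sec:2}

Positive definite matrices are always real and symmetric.  We write
$A \preceq B$ if $B - A$ is positive semidefinite, and $A[v] = v^T A v$.
Vectors $v \in \mathbb{R}^{2n}$ are split into blocks
$v_1, \ldots, v_n \in \mathbb{R}^2$.  For positive definite $A$ and $X$ let
\begin{displaymath}
  \lambda(A, X) = \lambda_{\max}(X^{-1} A) = \min\{a : A \preceq aX\}.
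\end{displaymath}

For a positive definite matrix $A$ of order $2n$ put
$A^\sharp = \Jh^T A^{-1} \Jh$.  This map is an involution, it reverses
the order $\preceq$, and $(aA)^\sharp = A^\sharp/a$ for $a > 0$.  In
order two we have
\begin{equation}
  A^\sharp = J_1^T A^{-1} J_1 = \frac{A}{\det A},
  \qquad \text{and we set} \qquad
  \overline{A} = \frac{A}{\sqrt{\det A}}.
  \label{2.1}
\end{equation}
Let $\cX$ be the set of matrices $X = \diag(X_1, \ldots, X_n)$ with
positive definite $2 \times 2$ blocks of determinant one.  By
\eqref{2.1}, $X^\sharp = X$ on $\cX$.  Hence
\begin{equation}
  A \preceq aX \quad \Longleftrightarrow \quad X \preceq a A^\sharp
  \qquad (X \in \cX,\ a > 0).
  \label{2.2}
\end{equation}

The first lemma is a weighted form of the standard estimate behind the
results of van der Sluis and Demmel.

\begin{lemma}
  Let $H \in \mathbb{R}^{2n,2n}$ be positive definite with diagonal
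  blocks $P_1, \ldots, P_n \in \mathbb{R}^{2,2}$.  If $\omega_j > 0$
  and $\sum_j \omega_j = 1$, then
  $H \preceq \diag(P_1/\omega_1, \ldots, P_n/\omega_n)$.
  \label{lm:weights}
\end{lemma}

\begin{proof}
  The triangle inequality for the norm $H[v]^{1/2}$ and the
  Cauchy--Schwarz inequality give
  $H[v] \leq \big(\sum_j P_j[v_j]^{1/2}\big)^2 \leq \sum_j P_j[v_j]/\omega_j$.
\end{proof}

The second lemma combines this bound with one that comes from an
arbitrary scaling.

\begin{lemma}
  Let $H$ and $P_j$ be as in Lemma~\ref{lm:weights}, and let
  $H \preceq aY$ with $Y \in \cX$.  For every $\xi \in \mathbb{R}^n$
  with positive entries and every $v \in \mathbb{R}^{2n}$,
  \begin{displaymath}
    \sum_{j=1}^n \xi_j \sqrt{P_j^\sharp[v_j] \, Y_j[v_j]}
    \leq \|\xi\|_2 \sqrt{a} \, H^\sharp[v].
  \end{displaymath}
  \label{lm:mean}
\end{lemma}

\begin{proof}
  Use Lemma~\ref{lm:weights} with $\omega_j = \xi_j^2/\|\xi\|_2^2$ and
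  apply $\sharp$.  This gives
  $\sum_j \xi_j^2 P_j^\sharp[v_j] \leq \|\xi\|_2^2 H^\sharp[v]$.  By
  \eqref{2.2} we also have $\sum_j Y_j[v_j] \leq a H^\sharp[v]$.  The
  Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Two positive definite matrices $P, Q \in \mathbb{R}^{2,2}$ can be
written as $P = T^T \diag(p_1, p_2) T$ and $Q = T^T \diag(q_1, q_2) T$
with a nonsingular $T$.  Define
\begin{equation}
  P \vee Q = T^T \diag\big(\max\{p_1, q_1\}, \max\{p_2, q_2\}\big) T.
  \label{2.3}
\end{equation}
This matrix equals $P \psi(P^{-1} Q)$ with $\psi(x) = \max\{1, x\}$, so
it does not depend on $T$.  The operation is symmetric in $P$ and $Q$,
and it commutes with congruences and with positive scalar factors.  It
is known in mesh adaptation as the intersection of two metrics
\cite{FA}.

A common upper bound of $P$ and $Q$ need not be an upper bound of
$P \vee Q$.  The next lemma is our substitute for this missing
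property.  One of its two constants may exceed $1$, but then the other
compensates for it.

\begin{lemma}
  Let $P, Q, W \in \mathbb{R}^{2,2}$ be positive definite with
  $P \preceq W$ and $Q \preceq W$, and let $X = \overline{P \vee Q}$.
  There are $\xi, \eta > 0$ with
  \begin{equation}
    \xi^2 + \eta^2 \leq 2, \qquad \max\{\xi^2, \eta^2\} \leq \frac54,
    \label{2.4}
  \end{equation}
  such that for all $v \in \mathbb{R}^2$
  \begin{equation}
    X[v] \leq \xi \sqrt{P^\sharp[v] \, W[v]}, \qquad
    X[v] \leq \eta \sqrt{Q^\sharp[v] \, W[v]}.
    \label{2.5}
  \end{equation}
  \label{lm:two}
\end{lemma}

\begin{proof}
  Replacing $P, Q, W, v$ by $T^T P T$, $T^T Q T$, $T^T W T$, $T^{-1}v$
  divides both sides of each inequality in \eqref{2.5} by $|\det T|$.
  So we may assume that $P$ and $Q$ are diagonal and that
  $X = P \vee Q = I$.  Put
  \begin{displaymath}
    x = \xi^2 = \lambda\big((P^\sharp)^{-1}, W\big), \qquad
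    y = \eta^2 = \lambda\big((Q^\sharp)^{-1}, W\big).
  \end{displaymath}
  By the Cauchy--Schwarz inequality,
  $\|v\|_2^4 \leq P^\sharp[v] \, (P^\sharp)^{-1}[v] \leq x P^\sharp[v] W[v]$,
  and likewise for $Q$.  Thus \eqref{2.5} holds, and it remains to
  prove \eqref{2.4}.

  The matrices $(P^\sharp)^{-1}$ and $(Q^\sharp)^{-1}$ arise from $P$
  and $Q$ by exchanging the diagonal entries.  If $P = I$ or $Q = I$,
  then $I \preceq W$, and so $x, y \leq 1$.  Otherwise, exchanging the
  coordinates or the roles of $P$ and $Q$ if necessary, we have
  \begin{displaymath}
    P = \diag(1, p), \qquad Q = \diag(q, 1), \qquad 0 < q \leq p < 1.
  \end{displaymath}
  Since $(Q^\sharp)^{-1} = \diag(1, q) \preceq P$ and
  $(P^\sharp)^{-1} = \diag(p, 1) \preceq pP + (1 - p^2) Q$, we get
  \begin{displaymath}
    y \leq 1, \qquad x \leq 1 + p - p^2 \leq \frac54.
  \end{displaymath}
  It remains to show $x + y \leq 2$ when $x > 1$.

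  Let $w_1, w_2$ be the diagonal entries of $W^{-1}$, and put
  $d = \det W^{-1}$ and $\Delta = w_2 - w_1$.  From
  $W^{-1} \preceq P^{-1}$ and $W^{-1} \preceq Q^{-1}$ we obtain
  $w_1, w_2 \leq 1$, hence $0 < d \leq 1$.  The eigenvalues of
  $W^{-1}P$ and $W^{-1}Q$ are at most one.  Therefore
  $\det(I - W^{-1}P) \geq 0$ and $\det(I - W^{-1}Q) \geq 0$, that is,
  \begin{displaymath}
    w_1 + p w_2 \leq 1 + pd, \qquad q w_1 + w_2 \leq 1 + qd.
  \end{displaymath}
  The matrix $W^{-1} \diag(p, 1)$ has the eigenvalues $x$ and $pd/x$,
  and $W^{-1} \diag(1, q)$ has the eigenvalues $y$ and $qd/y$.  Taking
  traces gives
  \begin{align*}
    x + pd/x & = p w_1 + w_2 \leq 1 + pd + (1 - p)\Delta, \\
    y + qd/y & = w_1 + q w_2 \leq 1 + qd - (1 - q)\Delta.
  \end{align*}
  We rearrange these inequalities and use $x > 1 \geq y$:
  \begin{align*}
    0 < (x - 1)(1 - pd) & \leq (x - 1)(1 - pd/x) \leq (1 - p)\Delta, \\
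    (1 - q)\Delta & \leq (1 - y)(1 - qd/y) \leq (1 - y)(1 - qd).
  \end{align*}
  In particular $\Delta > 0$.  As $d \leq 1$, the function
  $s \mapsto (1 - s)/(1 - sd)$ is nonincreasing on $(0, 1)$.  Hence
  \begin{displaymath}
    x - 1 \leq \frac{1 - p}{1 - pd}\, \Delta
    \leq \frac{1 - q}{1 - qd}\, \Delta \leq 1 - y.
    \qedhere
  \end{displaymath}
\end{proof}

\section{Nearly optimal block-row scaling of $R$}
\label{sec:3}

We first restate the problem in terms of $\cX$.  By the Cholesky
factorization, the maps $D \mapsto D^T D$ and $D \mapsto (D^T D)^{-1}$
take $\cD$ onto $\cX$.  Let $X = (D^T D)^{-1}$, and let $B$ be any matrix
with $2n$ linearly independent columns.  Since $\Jh^T X^{-1} \Jh = X$,
\begin{equation}
  \|DR\|_2^2 = \lambda(RR^T, X), \qquad
  \|BD^{-1}\|_2^2 = \lambda(B^T B, X^{-1}) = \lambda(\Jh^T B^T B \Jh, X).
  \label{3.1}
\end{equation}
For positive definite $H, K \in \mathbb{R}^{2n,2n}$ define
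\begin{equation}
  \varphi(X) = \lambda(H, X) \, \lambda(K, X), \qquad
  \varphi_* = \min_{X \in \cX} \varphi(X).
  \label{3.2}
\end{equation}
The minimum is attained, because $\cX$ is closed and
$\varphi(X) \geq \lambda_{\min}(H) \lambda_{\min}(K) \|X^{-1}\|_2^2$,
where $\|X^{-1}\|_2 = \|X\|_2$.  Taking $B = R^{-1}$ in \eqref{3.1}, we get
\begin{equation}
  \kappa_2(DR)^2 = \varphi(X) \qquad \text{for} \qquad
  H = RR^T, \quad K = H^\sharp.
  \label{3.3}
\end{equation}

Our construction applies to any pair $H, K$.  Let $P_j$ and $Q_j$ be
the $2 \times 2$ diagonal blocks of $H$ and $K$, respectively.  For
$t > 0$ put
\begin{equation}
  Z_j(t) = P_j \vee (t Q_j), \qquad X_j(t) = \overline{Z_j(t)}, \qquad
  X(t) = \diag(X_1(t), \ldots, X_n(t)).
  \label{3.4}
\end{equation}
If $\mu_1 \leq \mu_2$ are the eigenvalues of $Q_j^{-1} P_j$, then
\eqref{2.3} gives
\begin{displaymath}
  Z_j(t) = \begin{cases}
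    P_j, & t \leq \mu_1, \\[2pt]
    \dfrac{(\mu_2 - t) P_j + \mu_2 (t - \mu_1) Q_j}{\mu_2 - \mu_1},
      & \mu_1 < t < \mu_2, \\[8pt]
    t Q_j, & t \geq \mu_2.
  \end{cases}
\end{displaymath}
Accordingly we set $X_j(0) = \overline{P_j}$ and
$X_j(\infty) = \overline{Q_j}$.  The two ends of the family determine
the parameter
\begin{equation}
  t_0 = \frac{a_0}{b_0}, \qquad
  a_0 = \lambda(H, X(0)), \qquad b_0 = \lambda(K, X(\infty)).
  \label{3.5}
\end{equation}

In the case \eqref{3.3} we have
\begin{displaymath}
  P_j = L_j^T L_j, \qquad Q_j = J_1^T N_j^T N_j J_1,
\end{displaymath}
where $N_j \in \mathbb{R}^{2n,2}$ is the $j$th block column of $R^{-1}$.
Writing $X_j(t) = (x_{ik})$, we let $D_r(t)$ be the matrix \eqref{1.2} with
\begin{equation}
  c_j = \sqrt{x_{22}}, \qquad f_j = -\frac{x_{12}}{\sqrt{x_{22}}}.
  \label{3.6}
\end{equation}
Then $(D_r(t)^T D_r(t))^{-1} = X(t)$, and \eqref{3.5} becomes
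\begin{equation}
  t_0 = \sigma_{\max}^2\big(D_r(0) R\big) \,
        \sigma_{\min}^2\big(D_r(\infty) R\big).
  \label{3.7}
\end{equation}

The analysis has three steps.  We study the ends of the family, then
the whole family for an arbitrary pair $H, K$, and finally we return
to $R$.  Each end is nearly optimal for one of the two factors of
$\varphi$.

\begin{proposition}
  Let $H, K \in \mathbb{R}^{2n,2n}$ be positive definite.  For every
  $Y \in \cX$,
  \begin{displaymath}
    a_0 \leq \sqrt{n} \, \lambda(H, Y), \qquad
    b_0 \leq \sqrt{n} \, \lambda(K, Y).
  \end{displaymath}
  \label{prop:ends}
\end{proposition}

\begin{proof}
  Let $a = \lambda(H, Y)$.  Then $P_j \preceq a Y_j$, and by \eqref{2.1}
  \begin{displaymath}
    \overline{P_j}[v_j] = \sqrt{P_j^\sharp[v_j] \, P_j[v_j]}
    \leq \sqrt{a} \sqrt{P_j^\sharp[v_j] \, Y_j[v_j]}.
  \end{displaymath}
  Lemma~\ref{lm:mean} with $\xi = (1, \ldots, 1)^T$ yields
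  $X(0) \preceq \sqrt{n}\, a H^\sharp$.  Now \eqref{2.2} gives the first
  bound.  The second follows in the same way from $K$.
\end{proof}

The scaling $D_r(0)$ is not new.  It is the scaling of
\cite[Theorem~3.1]{FRS}, which minimizes the Frobenius norm of each
block row and serves there as an intermediate step.  It already admits
a better bound than \eqref{1.5}.

\begin{theorem}
  Let $R \in \mathbb{R}^{2n,2n}$ be nonsingular and upper triangular,
  and let $\beta_j$ and $\gamma$ be as in \eqref{1.4}.  Then
  \begin{displaymath}
    \kappa_2(D_r(0) R) \leq
    \frac{\sqrt{\beta_1^2 + \cdots + \beta_n^2}}{\gamma}
    \min_{D \in \cD} \kappa_2(DR).
  \end{displaymath}
  \label{tm:local}
\end{theorem}

\begin{proof}
  Take $H, K$ from \eqref{3.3}, so that $P_j = \beta_j^2 \overline{P_j}$.
  Lemma~\ref{lm:weights} with weights proportional to $\beta_j^2$
  gives $\lambda(H, X(0)) \leq \sum_j \beta_j^2$.  Let $Y \in \cX$,
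  $a = \lambda(H, Y)$ and $b = \lambda(K, Y)$.  From $P_j \preceq aY_j$
  we get $X(0) \preceq a \gamma^{-2} Y$, and so
  $Y \preceq a \gamma^{-2} X(0)$ by \eqref{2.2}.  Hence
  $K \preceq ab \gamma^{-2} X(0)$, and
  $\varphi(X(0)) \leq \gamma^{-2} \big(\sum_j \beta_j^2\big) \varphi(Y)$.
\end{proof}

In the second step the parameter is used to remove the dependence on
the $\beta_j$.  For $0 < \varepsilon < 1$ we will also consider the
finite set
\begin{equation}
  \mathcal{T}_\varepsilon
  = \{ t_0 (1 + \varepsilon)^{2k} : k = -\ell, \ldots, \ell \}, \qquad
  \ell = \left\lceil
    \frac{\log(1/\varepsilon)}{\log(1 + \varepsilon)} \right\rceil.
  \label{3.8}
\end{equation}
Its size depends only on $\varepsilon$.

\begin{theorem}
  Let $H, K \in \mathbb{R}^{2n,2n}$ be positive definite, and let
  $\varphi$, $X(t)$ and $t_0$ be as in \eqref{3.2}, \eqref{3.4} and
  \eqref{3.5}.  Then
  \begin{itemize}
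    \item[(i)] $\varphi(X(t)) \leq n \varphi_*$ for some $t > 0$;
    \item[(ii)] $\varphi(X(t_0)) \leq \frac{21}{16}\, n \varphi_*$;
    \item[(iii)] for every $0 < \varepsilon < 1$ there is
      $t \in \mathcal{T}_\varepsilon$ with
      $\varphi(X(t)) \leq (1 + \frac54 \varepsilon)\, n \varphi_*$.
  \end{itemize}
  \label{tm:pair}
\end{theorem}

\begin{proof}
  Let $Y \in \cX$ minimize $\varphi$.  Put $a = \lambda(H, Y)$,
  $b = \lambda(K, Y)$ and $t_* = a/b$, so that $\varphi_* = ab$.  Fix
  $0 < t \leq t_*$ and let $r = \sqrt{t/t_*} \in (0, 1]$.  Then
  $tb = r^2 a$.  Define
  \begin{displaymath}
    W_j = r^2 a Y_j + (1 - r^2) P_j.
  \end{displaymath}
  Since $P_j \preceq aY_j$ and $Q_j \preceq bY_j$, we have
  \begin{displaymath}
    P_j \preceq W_j \preceq aY_j, \qquad
    tQ_j \preceq r^2 a Y_j \preceq W_j.
  \end{displaymath}
  Apply Lemma~\ref{lm:two} to $P_j$, $tQ_j$ and $W_j$, and collect the
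  resulting constants in vectors $\xi, \eta \in \mathbb{R}^n$.  By
  \eqref{2.4},
  \begin{equation}
    \|\xi\|_2 \|\eta\|_2 \leq \frac{\|\xi\|_2^2 + \|\eta\|_2^2}{2} \leq n,
    \qquad
    \|\xi\|_\infty \|\eta\|_2 \leq \frac54 \sqrt{n}.
    \label{3.9}
  \end{equation}

  We first bound $\lambda(K, X(t))$.  The second inequality in
  \eqref{2.5}, the relations $(tQ_j)^\sharp = Q_j^\sharp/t$ and
  $W_j \preceq aY_j$, and Lemma~\ref{lm:mean} for $K$ give
  \begin{displaymath}
    X(t)[v] \leq \sqrt{\frac{a}{t}} \sum_j \eta_j
      \sqrt{Q_j^\sharp[v_j] \, Y_j[v_j]}
    \leq \|\eta\|_2 \sqrt{\frac{ab}{t}} \, K^\sharp[v].
  \end{displaymath}
  As $\sqrt{ab/t} = b/r$, it follows from \eqref{2.2} that
  \begin{equation}
    \lambda(K, X(t)) \leq \frac{b}{r} \|\eta\|_2.
    \label{3.10}
  \end{equation}

  To bound $\lambda(H, X(t))$, fix $v$ and put
  \begin{displaymath}
    g_j = \overline{P_j}[v_j] = \sqrt{P_j^\sharp[v_j] \, P_j[v_j]}, \qquad
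    h_j = \sqrt{a P_j^\sharp[v_j] \, Y_j[v_j]}.
  \end{displaymath}
  Then $g_j \leq h_j$.  Since $1 - r^2 = 2r(1 - r) + (1 - r)^2$, this implies
  \begin{displaymath}
    P_j^\sharp[v_j] \, W_j[v_j] = r^2 h_j^2 + (1 - r^2) g_j^2
    \leq \big(r h_j + (1 - r) g_j\big)^2.
  \end{displaymath}
  So the first inequality in \eqref{2.5} gives
  $X(t)[v] \leq r \sum_j \xi_j h_j + (1 - r) \|\xi\|_\infty \sum_j g_j$.
  Here $\sum_j \xi_j h_j \leq a \|\xi\|_2 H^\sharp[v]$ by
  Lemma~\ref{lm:mean}, and
  $\sum_j g_j = X(0)[v] \leq a_0 H^\sharp[v]$ by \eqref{2.2}.  Using
  \eqref{2.2} again, we obtain
  \begin{equation}
    \lambda(H, X(t)) \leq r a \|\xi\|_2 + (1 - r) a_0 \|\xi\|_\infty.
    \label{3.11}
  \end{equation}
  Multiplying \eqref{3.10} by \eqref{3.11} and inserting \eqref{3.9}
  leads to
  \begin{equation}
    \varphi(X(t)) \leq nab + \frac54 \sqrt{n} \, \frac{1 - r}{r} \, a_0 b.
    \label{3.12}
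  \end{equation}
  For $t = t_*$ we have $r = 1$, and (i) follows.

  Suppose next that $t_0 \leq t_*$, and take $t = t_0$.  By
  Proposition~\ref{prop:ends},
  $a_0 = t_0 b_0 \leq \sqrt{n}\, t_0 b = \sqrt{n}\, r^2 a$.  Thus
  \eqref{3.12} yields
  \begin{equation}
    \varphi(X(t_0)) \leq \Big(1 + \frac54 r_0 (1 - r_0)\Big) n \varphi_*,
    \qquad
    r_0 = \min\Big\{\sqrt{t_0/t_*}, \sqrt{t_*/t_0}\Big\}.
    \label{3.13}
  \end{equation}
  If $t_0 > t_*$, we exchange $H$ and $K$.  This preserves $\varphi$.
  It replaces $X(t)$ by $X(1/t)$, because
  $Q_j \vee (tP_j) = t\,(P_j \vee (t^{-1} Q_j))$, and it replaces $t_0$
  and $t_*$ by their reciprocals.  So \eqref{3.13} holds in this case
  too.  Since $r_0(1 - r_0) \leq 1/4$, we get (ii).

  For (iii), let $t \leq t' \leq \theta t$.  In a basis that
  diagonalizes $P_j$ and $Q_j$, passing from $t$ to $t'$ multiplies
  the diagonal entries of $Z_j$ by factors
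  $\theta_1, \theta_2 \in [1, \theta]$.  It therefore multiplies those
  of $X_j$ by $(\theta_1/\theta_2)^{\pm 1/2}$.  Hence
  $\theta^{-1/2} X(t) \preceq X(t') \preceq \theta^{1/2} X(t)$, and
  \begin{equation}
    \theta^{-1} \varphi(X(t)) \leq \varphi(X(t')) \leq \theta\, \varphi(X(t)).
    \label{3.14}
  \end{equation}
  If $r_0 \leq \varepsilon$, then $t_0$ satisfies (iii) by \eqref{3.13}.
  Otherwise $\varepsilon^2 < t_*/t_0 < \varepsilon^{-2}$, so some
  $t \in \mathcal{T}_\varepsilon$ differs from $t_*$ by a factor of at
  most $1 + \varepsilon$.  For this $t$, \eqref{3.14} gives
  $\varphi(X(t)) \leq (1 + \varepsilon)\, n \varphi_*$.
\end{proof}

We can now state the main theorem.

\begin{theorem}
  Let $R \in \mathbb{R}^{2n,2n}$ be nonsingular and upper triangular,
  and let $D_r(t)$ and $t_0$ be given by \eqref{3.6} and \eqref{3.7}.
  There is $t > 0$ such that
  \begin{displaymath}
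    \kappa_2(D_r(t) R) \leq \sqrt{n} \, \min_{D \in \cD} \kappa_2(DR),
  \end{displaymath}
  and the explicit parameter $t_0$ satisfies
  \begin{displaymath}
    \kappa_2(D_r(t_0) R) \leq \frac{\sqrt{21 n}}{4} \,
    \min_{D \in \cD} \kappa_2(DR).
  \end{displaymath}
  For $0 < \varepsilon < 1$, the best parameter in the set \eqref{3.8}
  satisfies the first bound with $(1 + \varepsilon) \sqrt{n}$ in place
  of $\sqrt{n}$.
  \label{tm:main}
\end{theorem}

\begin{proof}
  Apply Theorem~\ref{tm:pair} to the pair \eqref{3.3} and take square
  roots.
\end{proof}

\begin{remark}
  Forming $D_r(t_0)$ takes one triangular inversion, the two singular
  values in \eqref{3.7}, and $O(n^2)$ further operations.  Estimates
  of the singular values suffice.  By \eqref{3.14}, missing $t_0$ by a
  factor $\theta \geq 1$ increases $\alpha_R$ by a factor of at most
  $\sqrt{\theta}$.
\end{remark}

\section{Nearly optimal block-column scaling of $S$}
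\label{sec:4}

We turn to the second problem in \eqref{1.3}.  The matrix $S$ has full
column rank because $S^T J S$ is nonsingular.  Put
\begin{equation}
  H = S^T S, \qquad K = H^\sharp, \qquad X = D^T D.
  \label{4.1}
\end{equation}
Then $\sigma_{\max}^2(SD^{-1}) = \lambda(H, X)$ and, by \eqref{2.2},
\begin{displaymath}
  \sigma_{\min}^{-2}(SD^{-1}) = \min\{b : X \preceq bH\} = \lambda(K, X).
\end{displaymath}
Thus $\kappa_2(SD^{-1})^2 = \varphi(X)$.  Form $X(t)$ from this pair by
\eqref{3.4}, and let $D_c(t) \in \cD$ be its Cholesky factor.  With
$X_j(t) = (x_{ik})$, the entries of $D_c(t)$ and the parameter
\eqref{3.5} are
\begin{equation}
  c_j = \sqrt{x_{11}}, \quad f_j = \frac{x_{12}}{\sqrt{x_{11}}}, \quad
  t_0 = \sigma_{\max}^2\big(S D_c(0)^{-1}\big) \,
        \sigma_{\min}^2\big(S D_c(\infty)^{-1}\big).
  \label{4.2}
\end{equation}

\begin{theorem}
  Let $S \in \mathbb{R}^{2m,2n}$ be permuted symplectic, and let
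  $D_c(t)$ and $t_0$ be given by \eqref{4.2}.  Then
  \begin{displaymath}
    \kappa_2(S D_c(t)^{-1}) \leq \alpha_C \min_{D \in \cD} \kappa_2(SD^{-1})
  \end{displaymath}
  holds with $\alpha_C = \sqrt{n}$ for some $t > 0$, and with
  $\alpha_C = \sqrt{21n}/4$ for $t = t_0$.  For $0 < \varepsilon < 1$ it
  holds with $\alpha_C = (1 + \varepsilon)\sqrt{n}$ for some
  $t \in \mathcal{T}_\varepsilon$.
  \label{tm:S}
\end{theorem}

\begin{proof}
  Apply Theorem~\ref{tm:pair} to the pair \eqref{4.1}.
\end{proof}

For square $S$ neither an inverse nor a parameter is needed.  It
suffices to take $D_c(0)$, which is the scaling of
\cite[Theorem~4.2]{FRS} that minimizes the Frobenius norm of each
block column.

\begin{corollary}
  If $S \in \mathbb{R}^{2n,2n}$ is permuted symplectic, then
  \begin{displaymath}
    \kappa_2(S D_c(0)^{-1}) \leq \sqrt{n} \, \min_{D \in \cD} \kappa_2(SD^{-1}).
  \end{displaymath}
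  \label{cor:square}
\end{corollary}

\begin{proof}
  Inverting $S^T J S = \Jh$ gives $S \Jh S^T = J$.  Hence
  $H \Jh H = \Jh$, that is, $K = H$.  So $Q_j = P_j$ for all $j$, and
  $X(t) = X(0)$ for all $t$.  Now use Theorem~\ref{tm:S}.
\end{proof}

\section{Connections to related factorizations}
\label{sec:5}

\subsection{Symplectic QR factorization}

Up to permutations, the factors in the symplectic QR factorization
\cite{SS} have the form \eqref{1.1}, so Theorems~\ref{tm:main}
and~\ref{tm:S} cover them.  In both factorizations one may also want
the product of the norms of the two factors to be small.  Since
Theorem~\ref{tm:pair} assumes no relation between $H$ and $K$, it
applies to this problem as well.

\begin{corollary}
  Let $G = SR$ be as in \eqref{1.1} with $R$ nonsingular.  Form $X(t)$
  and $t_0$ by \eqref{3.4} and \eqref{3.5} from $H = RR^T$ and
  $K = \Jh^T S^T S \Jh$, and let $D(t)$ have the entries \eqref{3.6}.
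  Then
  \begin{displaymath}
    \|S D(t)^{-1}\|_2 \, \|D(t) R\|_2
    \leq \alpha \min_{D \in \cD} \|SD^{-1}\|_2 \, \|DR\|_2
  \end{displaymath}
  holds with $\alpha = \sqrt{n}$ for some $t > 0$, and with
  $\alpha = \sqrt{21n}/4$ for $t = t_0$.
\end{corollary}

\begin{proof}
  Use \eqref{3.1} with $B = S$ and Theorem~\ref{tm:pair}.
\end{proof}

\subsection{Skew-symmetric Cholesky-like factorization}

Let $A = R^T \Jh R$ be a Cholesky-like factorization of a nonsingular
skew-symmetric matrix \cite{Bunch,BBFMW}.  Every $D \in \cD$ satisfies
$D^T \Jh D = \Jh$, so $DR$ is another triangular factor of $A$.
Theorem~\ref{tm:main} selects one with a nearly minimal condition
number.  If only the norm of the factor matters, then $R^{-1}$ is not
needed, since Proposition~\ref{prop:ends} and \eqref{3.1} give
\begin{displaymath}
  \|D_r(0) R\|_2 \leq n^{1/4} \min_{D \in \cD} \|DR\|_2.
\end{displaymath}

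\section{Examples and lower bounds}
\label{sec:6}

We begin with an example in which the scalings $\widetilde{D}_r$,
$D_r(0)$ and $D_r(t_0)$ can be computed exactly.

\begin{example}
  For $0 < a < 1$ and $s = \sqrt{1 - a^4}$ let
  \begin{displaymath}
    R = \begin{pmatrix}
      a^2 & 0 & s & 0 \\ & 1 & 0 & 0 \\ & & a & 0 \\ & & & a
    \end{pmatrix}.
  \end{displaymath}
  Here $P_1 = I$, $P_2 = a^2 I$, $Q_1 = \diag(1, a^{-4})$ and
  $Q_2 = a^{-2} Q_1$.  Thus $\beta/\gamma = a^{-1}$, $D_r(0) = I$ and
  $D_r(\infty) = \diag(a^{-1}, a, a^{-1}, a)$.  The submatrix of $R$ with
  indices $1, 3$ has singular values $\sigma \geq 1$ and $a^3/\sigma$.
  So \eqref{3.7} gives $t_0 = \sigma^2 (a^2/\sigma)^2 = a^4$, and
  $D_r(t_0) = \diag(1, 1, a^{-1}, a)$.  This scaling and the scaling
  $\widetilde{D}_r$ of \cite[Theorem~3.6]{FRS} produce
  \begin{displaymath}
    D_r(t_0) R = \begin{pmatrix}
      a^2 & 0 & s & 0 \\ & 1 & 0 & 0 \\ & & 1 & 0 \\ & & & a^2
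    \end{pmatrix}, \qquad
    \widetilde{D}_r R = \begin{pmatrix}
      a^2 & 0 & s & 0 \\ & 1 & 0 & 0 \\ & & a^2 & \pm s \\ & & & 1
    \end{pmatrix}.
  \end{displaymath}
  The first matrix has the singular values $\sqrt{1 \pm s}$, $1$ and
  $a^2$.  The inverse of the second has the entry $-s a^{-4}$.  Hence
  \begin{displaymath}
    \kappa_2(\widetilde{D}_r R) \geq s a^{-4}, \qquad
    \kappa_2(D_r(0) R) = \sigma^2 a^{-3}, \qquad
    \kappa_2(D_r(t_0) R) = (1 + s) a^{-2}.
  \end{displaymath}
  In particular, $\widetilde{D}_r$ misses the optimum by a factor of at
  least $\frac{s}{1+s}\,\beta^2/\gamma^2$.
  \label{ex:small}
\end{example}

For the lower bounds we exhibit two matrices that a scaling rule
cannot tell apart, and show that no scaling is good for both.  Recall
that every positive definite matrix can be written as $RR^T$ with $R$
upper triangular.

\begin{lemma}
  Let $H \in \mathbb{R}^{2n,2n}$ be positive definite, with all
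  $2 \times 2$ diagonal blocks multiples of the identity.  Let $R_1$ and
  $R_2$ be upper triangular with $R_1 R_1^T = H$ and
  $R_2 R_2^T = \Jh^T H \Jh$.  Then $R_1$ and $R_2$ have the same blocks
  $P_j$, the same singular values and the same value of
  $\min_{D \in \cD} \kappa_2(DR_i)$.  Moreover, for every $D \in \cD$,
  \begin{displaymath}
    \max\{\kappa_2(DR_1), \kappa_2(DR_2)\} \geq \kappa_2(R_1).
  \end{displaymath}
  \label{lm:twins}
\end{lemma}

\begin{proof}
  The first two claims hold because $J_1$ is orthogonal.  Let
  $\varphi_i$ be the function \eqref{3.3} for $R_i$.  We have
  $(\Jh^T H \Jh)^\sharp = \Jh^T H^\sharp \Jh$, and
  $\lambda(\Jh^T A \Jh, X) = \lambda(A, X^{-1})$ for $X \in \cX$.  Hence
  $\varphi_2(X) = \varphi_1(X^{-1})$, and the two minima agree.  For
  positive definite $A$,
  \begin{displaymath}
    \|A\|_2^2 \leq \|A^{1/2} X^{-1/2}\|_2^2 \, \|X^{1/2} A^{1/2}\|_2^2
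    = \lambda(A, X) \, \lambda(A, X^{-1}).
  \end{displaymath}
  Taking $A = H$ and $A = H^\sharp$ gives
  $\varphi_1(I)^2 \leq \varphi_1(X) \varphi_2(X)$, which implies the last
  claim.
\end{proof}

For $M_1, M_2 \in \mathbb{R}^{n,n}$ let $M_1 \diamond M_2$ be the matrix of
order $2n$ that has $M_1$ in the odd rows and columns, $M_2$ in the even
rows and columns, and zeros elsewhere.  Let $e = (1, \ldots, 1)^T$.  The
first lower bound covers all the data used in Theorem~\ref{tm:main}.

\begin{theorem}
  Let $n \geq 2$ and $\alpha < \sqrt{n - 1}$.  There are nonsingular
  upper triangular $R_1, R_2 \in \mathbb{R}^{2n,2n}$ with the same blocks
  $P_j$ and $Q_j$, and with the same singular values of $D_r(t) R_i$
  for all $t \in [0, \infty]$, such that every $D_r \in \cD$ satisfies
  \begin{equation}
    \kappa_2(D_r R_i) > \alpha \min_{D \in \cD} \kappa_2(DR_i)
    \qquad \text{for $i = 1$ or $i = 2$}.
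    \label{6.1}
  \end{equation}
  The analogous statement holds for the column scaling of square
  permuted symplectic matrices.
  \label{tm:lower}
\end{theorem}

\begin{proof}
  For $k > 1$ and $c > 0$ put
  \begin{displaymath}
    M = c \Big(I + \frac{k - 1}{n}\, ee^T\Big), \qquad
    c^2 = \frac{n - 1 + k^{-1}}{n - 1 + k}, \qquad
    H = M \diamond M^{-1}.
  \end{displaymath}
  The eigenvalues of $M$ are $c$ and $ck$.  The diagonal entries of $M$
  and $M^{-1}$ are $c(n - 1 + k)/n$ and $(n - 1 + k^{-1})/(cn)$, and they
  coincide by the choice of $c$.  So Lemma~\ref{lm:twins} applies.  Both
  $H$ and $\Jh^T H \Jh = M^{-1} \diamond M$ are fixed by $\sharp$.  Hence
  $Q_j = P_j$ and $D_r(t) = I$ for both $R_1$ and $R_2$, and the stated
  data agree.

  Since $H^\sharp = H$, we have $\varphi(X) = \lambda(H, X)^2$.  Thus
  $\kappa_2(R_1) = \|H\|_2 \geq ck$.  For $y = c\sqrt{k}$ and
  $Y = (yI) \diamond (y^{-1} I) \in \cX$, the eigenvalues of $Y^{-1} H$
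  are $k^{\pm 1/2}$.  Therefore
  \begin{displaymath}
    \frac{\kappa_2(R_1)}{\min_{D \in \cD} \kappa_2(DR_1)} \geq c \sqrt{k}
    = \sqrt{\frac{(n - 1)k + 1}{n - 1 + k}}.
  \end{displaymath}
  This exceeds $\alpha$ for large $k$, and Lemma~\ref{lm:twins} gives
  \eqref{6.1}.

  Finally, let $\Pi$ be the perfect shuffle with $\Pi^T J \Pi = \Jh$.  The
  matrices $\Pi (M^{1/2} \diamond M^{-1/2})$ and
  $\Pi (M^{-1/2} \diamond M^{1/2})$ are permuted symplectic, with Gram
  matrices $H$ and $\Jh^T H \Jh$.  By \eqref{4.1} they lead to the same
  two functions $\varphi$ as $R_1$ and $R_2$, which proves the last
  statement.
\end{proof}

The second lower bound shows that the blocks $P_j = L_j^T L_j$ alone
cannot give a constant that depends only on $n$.  It matches
Theorem~\ref{tm:local} up to a factor $2$.

\begin{theorem}
  Let $n \geq 2$ and $\beta_1, \ldots, \beta_n > 0$ be given, let
  $\gamma = \min_j \beta_j$, and let
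  \begin{displaymath}
    \alpha < \frac{\sqrt{\beta_1^2 + \cdots + \beta_n^2}}{2\gamma}.
  \end{displaymath}
  There are nonsingular upper triangular
  $R_1, R_2 \in \mathbb{R}^{2n,2n}$, both with $P_j = \beta_j^2 I$ for all
  $j$, such that every $D_r \in \cD$ satisfies \eqref{6.1}.
  \label{tm:lowerlocal}
\end{theorem}

\begin{proof}
  Choose indices $k \neq l$ with $\beta_k = \gamma$, and let
  $B = \diag(\beta_1, \ldots, \beta_n)$.  For
  $\delta, \varepsilon \in (0, 1)$ put
  \begin{displaymath}
    M = B \big((1 - \delta) ee^T + \delta I\big) B, \qquad
    C = I + (1 - \varepsilon)(e_k e_l^T + e_l e_k^T),
  \end{displaymath}
  where $e_k$ and $e_l$ are columns of the identity.  The matrix
  $H = M \diamond (BCB)$ is positive definite with diagonal blocks
  $\beta_j^2 I$, and
  \begin{displaymath}
    \|H\|_2 \geq (1 - \delta) \sum_j \beta_j^2, \qquad
    \|H^{-1}\|_2 \geq \big((BCB)^{-1}\big)_{kk}
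    = \frac{1}{\gamma^2 \varepsilon (2 - \varepsilon)}
    \geq \frac{1}{2 \varepsilon \gamma^2}.
  \end{displaymath}
  For $y > 0$ let $Y = (yB^{-2}) \diamond (y^{-1} B^2) \in \cX$.  The
  eigenvalues of $Y^{-1} H$ are those of $yC$, which lie in
  $[\varepsilon y, 2y]$, and those of $y^{-1} B^2 M$.  The eigenvalues
  of $B^2 M$ are positive and do not depend on $\varepsilon$.  Choosing
  first $y$ large and then $\varepsilon$ small, we place all
  eigenvalues of $Y^{-1} H$ in $[\varepsilon y, 2y]$.  Then
  $\varphi(Y) \leq 2/\varepsilon$, and
  \begin{displaymath}
    \frac{\varphi(I)}{\varphi_*}
    \geq (1 - \delta) \frac{\beta_1^2 + \cdots + \beta_n^2}{4\gamma^2}.
  \end{displaymath}
  For small $\delta$ the claim follows from Lemma~\ref{lm:twins}.
\end{proof}

\section{Concluding remarks}
\label{sec:7}

Either factor of the SR decomposition can be scaled to within
$\sqrt{n}$ of its optimal condition number, as in block scaling
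without a determinant constraint.  For $R$ and $n \geq 2$ this needs
more information than the Gram matrices of the individual block rows.
For rules restricted to the data in Theorem~\ref{tm:lower}, the best
constant lies between $\sqrt{n-1}$ and $\sqrt{n}$.  We have not
determined its exact value, and we do not claim that $\sqrt{21n}/4$ is
the best constant for the parameter $t_0$.  The lower bounds do not
apply to methods that optimize over $\cD$ using the whole matrix.

\end{document}
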